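\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Com}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\herm}[1]{\overline{#1}}
\newcommand{\lop}{\lambda_{\mathrm{op}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Net}{\mathcal{N}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Undecidability of solvability margins for periodic AC power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-point certificates for the AC power flow equations give a loading level at which a periodic grid is solvable whatever its size. We show that no algorithm can find such a level to within a constant factor of the best one. We work with passive lines and constant-power loads, without voltage limits. Fix any $K>1$ and any open interval for the $X/R$ ratios of lines and the $Q/P$ ratios of loads. We construct two network modules such that, given a periodic arrangement of them, it is undecidable which of the following holds: the $n\times n$ grid has a regular operating solution up to loading $K$ for every $n$, or for all large $n$ it has no solution at any loading of $1$ or more. This remains true when all admittances and loads are perturbed by a relative amount that does not depend on $n$. The proof shows that such networks can simulate any bounded-degree circuit built from finitely many smooth rules. It also shows that, for a single network, approximation within any constant factor is NP-hard for the largest solvable loading and PSPACE-hard for the collapse point of the operating solution. The modules depend on $K$ and on the interval, and some of their voltages are far from nominal.
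\end{abstract}

\section{Introduction}
The AC power flow equations form a quadratic system $f(x,u)=0$ in which the parameters $u$, the loads and line admittances, enter affinely. This paper is about how closely the set of $u$ for which the system has a solution can be approximated from inside. We measure closeness along a ray: all loads are multiplied by a factor $\lambda$, and the largest certified $\lambda$ is compared with the true limit.

The question matters because loss of the power flow solution means voltage collapse, while a conservative certificate wastes capacity. Dvijotham, Nguyen and Turitsyn \cite{DNT17} gave a general method for constructing certificates from Brouwer's theorem. For additive parameters they proved it tight up to a factor of $3$, as long as only solutions near the nominal one are counted. They studied the distance to the true solvability boundary numerically, and left open how much is gained by a better choice of norm. One would like a certificate that is within a fixed factor of that boundary on every network.

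Any single polynomial system can be analyzed by quantifier elimination, although many robustness problems are NP-hard or undecidable \cite{BT00}, and following a homotopy to a Brouwer fixed point is PSPACE-complete \cite{GPS13}. Questions about a repeated structure of every size can be undecidable even when each size is easy. Examples are tilings \cite{Ber66} and the spectral gap of quantum lattice systems \cite{CPW15}, whose behavior can change abruptly at an enormous size \cite{BCL18}. Those constructions are free to design the local interaction. In a power network it is dictated by Kirchhoff's laws, and is passive and reciprocal.

For power flow, explicit certificates were given in \cite{BZ16,WBLP18,DNT17} and strengthened by Cui and Sun \cite{CS19}, who describe sharp conditions for the coupled equations as an open problem. Recent extensions still report a gap to the true boundary \cite{KN26}. Exact or convex descriptions are known for DC grids \cite{JDS20} and for trees with a common $X/R$ ratio \cite{DT18}. On the negative side, AC feasibility is NP-hard on trees \cite{LGV16} and strongly NP-hard in general \cite{BV19}.

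We prove three results for networks of passive lines and consuming loads, without voltage limits, whose $X/R$ and $Q/P$ ratios lie in any prescribed open interval:
\begin{itemize}
\item[(1)] Such networks \emph{simulate circuits of smooth rules}, using one fixed module per rule, with a tolerance to parameter errors that does not depend on the size of the circuit.
\item[(2)] Whether a periodic grid is solvable at every size is \emph{undecidable}, even with a gap of any constant factor between the two cases. Hence no computable size-independent certificate is tight up to a constant. This needs no complexity assumption.
\item[(3)] For a single network, the solvability margins are \emph{hard to approximate} within any constant factor, even when all lines and loads come from a finite catalogue.
\end{itemize}

Section \ref{sec:form} sets up the problem. Section \ref{sec:main} states the results and discusses their assumptions. Section \ref{sec:ex} illustrates the components of the construction, and section \ref{sec:conc} concludes. The proofs are in the appendix.

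\section{Background and mathematical formulation}\label{sec:form}
We write $\ii=\sqrt{-1}$, $\herm{x}$ for the complex conjugate and $x\circ y$ for the entrywise product. Matrix norms are induced norms. Derivatives of complex functions are taken with respect to real and imaginary parts.

\paragraph{Power flow} A network is a connected graph with a slack bus $0$, held at $V_0=1$, and line admittances $y_{ik}$. Every other bus $i$ consumes the power $\lambda(P_i+\ii Q_i)$, where $\lambda\ge0$. We call $\sigma_i=P_i-\ii Q_i$ its load. The equations are
\begin{align}
\herm{V_i}\sum_k y_{ik}(V_i-V_k)+\lambda\sigma_i=0,\qquad i\neq0. \label{eq:PF}
\end{align}
As in \cite{DNT17,CS19}, a \emph{solution} must have all $V_i\ne0$. It is \emph{regular} if the Jacobian with respect to $V$ is nonsingular.

A \emph{sector} is a set $\Sigma=\{y\ne0:\theta_1<-\arg y<\theta_2\}$ with $0\le\theta_1<\theta_2\le\pi/2$. In a \emph{$\Sigma$-network}, all admittances and all nonzero loads lie in $\Sigma$. Thus lines have positive resistance and reactance, loads consume active and reactive power, and all ratios $X/R$ and $Q/P$ lie between $\tan\theta_1$ and $\tan\theta_2$. A \emph{$\delta_0$-perturbation} multiplies each admittance and each load by its own complex factor within $\delta_0$ of $1$.

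At $\lambda=0$ the flat profile $V=\mathbf 1$ is a regular solution. We use two margins:
\begin{align*}
\lop&=\sup\{\Lambda: V=\mathbf 1\text{ extends to a continuous family of regular solutions on }[0,\Lambda]\},\\
\lmax&=\sup\{\lambda:\text{\eqref{eq:PF} has a solution}\}.
\end{align*}
The family in the first line is the \emph{operating branch}. The loading at which the ray first leaves the solvability region lies between $\lop$ and $\lmax$.

\paragraph{Periodic grids} A \emph{module} is a $\Sigma$-network with rational data and some marked buses. Modules are assembled by identifying their slack buses and adding \emph{tie lines} between marked buses. Equivalently, each module has its own source at voltage $1$.

Take two modules, labelled $0$ and $1$, each with an output bus, a west bus and a south bus. Take also a rational tie admittance in $\Sigma$ and a nonempty binary word $W$. The grid $\Net_n(W)$ is an $n\times n$ array in which column $i$ consists of the module named by the $i$th letter of $WWW\cdots$. One tie line joins the output bus at $(i,j)$ to the west bus at $(i+1,j)$, and one joins it to the south bus at $(i,j+1)$, whenever those positions exist.

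\begin{definition}[Problem statement]\label{def:prob}
A \emph{size-independent certificate} is an algorithm that takes the two modules, the tie admittance and $W$, and returns a rational number
\[
\underline\lambda\le\inf_n\lmax(\Net_n(W)).
\]
It is \emph{$K$-tight} if it always returns $\underline\lambda\ge\inf_n\lop(\Net_n(W))/K$.
\end{definition}

Both requirements are as weak as our two margins allow, and there is no limit on running time. Known conditions give size-independent certificates with $\underline\lambda>0$. Let $Y$ be the admittance matrix with the slack removed. Then $4\lambda\norm{Y^{-1}\mathrm{diag}(\sigma)}_\infty<1$ guarantees a solution \cite{WBLP18}. Uniformly in $n$, $Y$ is bounded and $\Re Y$ is positive definite. A Neumann series then shows that the entries of $Y^{-1}$ decay exponentially with distance in the array, which bounds this norm for all $n$.

We will use the following classical fact.

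\begin{theorem}[Halting problem \cite{Tur36}]\label{thm:halt}
No algorithm decides whether a given Turing machine halts on empty input, and no algorithm enumerates exactly the machines that do not halt.
\end{theorem}

\section{Limits of inner approximations of the solvability region}\label{sec:main}
We first describe the mechanism. Consider one load fed through one line, close to the nose of its voltage curve. After rescaling, its voltage deviation $z$ responds to a small disturbance $u$ according to
\[
z+z^2=u .
\]
For $u>-1/4$ the upper root is a nonlinear function of $u$, which can serve as the activation function of a neural network. For $u<-1/4$ there is no real root, so the same bus can enforce an inequality.

A spread in $X/R$, however small, supplies two further ingredients. First, passive lines can couple two such buses so that, to leading order, the first influences the second but not conversely. Second, passive lines can amplify a voltage deviation. With amplifiers we build sources that bring a load close to its nose at $\lambda=1/2$ and hold it there up to $\lambda=K$.

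To state what these networks can simulate, we need some terms. A \emph{rule} is a smooth bounded map $\tau(x,r,t)$ with $\tau(x,r,0)=0$. Here $x$ is a real vector of states, $r$ is a real vector of inputs, $t\in[0,1]$, and the value of $\tau$ has the dimension of $x$. One state coordinate is called the \emph{alarm}.

A \emph{circuit} is a finite set of sites, each carrying a rule. Each input is either wired to a state coordinate of another site or left open, in which case it reads $0$. Stacking the rules gives a system $x=T(x,t)$. A \emph{$\delta$-solution} is a pair $(x,t)$ with $\norm{x-T(x,t)}_\infty\le\delta$. A \emph{$\delta$-path} is a continuous curve of $\delta$-solutions along which $t$ starts at $0$ and does not decrease. Finally, \emph{$L$-weights} are positive numbers $\kappa_a$, one per site, that differ by a factor of at most $L$ across each wire. They define the norm $\norm{x}_\kappa=\max_a\norm{x_a}_\infty/\kappa_a$.

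\begin{theorem}[Simulation]\label{thm:sim}
Fix a sector $\Sigma$, a finite set of rules, $K>1$, $L\ge1$ and $0<\delta\le1/8$. There are a module for each rule, a rational tie admittance in $\Sigma$ and a number $\delta_0>0$ with the following property. Take any circuit of these rules in which at most $L$ wires leave each state coordinate. Replace sites by modules and wires by tie lines, and apply any $\delta_0$-perturbation. Put $t(\lambda)=\min\{1,\max\{0,2\lambda-1\}\}$.
\begin{itemize}
\item[(a)] If the network has a solution at some $\lambda\ge1$, then there is a $\delta$-solution with $t=1$ and all alarms at most $1/2$.
\item[(b)] If $\lop>1$, then some $\delta$-path reaches $t=1$ with all alarms at most $1/2$ throughout.
\item[(c)] Suppose there are $L$-weights such that, at every point of every $\delta$-path, $\norm{\partial_xT}_\kappa\le1/2$ and all alarms lie in $[-1/8,1/8]$. Then $\lop>K$.
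\item[(d)] Let $0\le\lambda\le K$, and let $x^\circ$ have all alarms zero. If $T(x,t(\lambda))=x^\circ$ whenever $\norm{x-x^\circ}_\infty\le\delta$, then the network has a solution at $\lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
This is proved in appendix \ref{app:sim}, using appendices \ref{app:blocks} and \ref{app:nose}.
\end{proof}

The weights in (c) may grow exponentially across the circuit. A long chain of gates can therefore amplify errors by any amount, and one tolerance $\delta_0$ still keeps the Jacobian nonsingular. Applying the theorem to the space-time diagram of a universal Turing machine gives our main result.

\begin{theorem}[Undecidability]\label{thm:main}
For every sector $\Sigma$ and every $K>1$ there are two modules, a tie admittance and a number $\delta_0>0$ with the following property. Each nonempty binary word $W$ has a threshold $n_0(W)\in\{1,2,\dots,\infty\}$ such that every $\delta_0$-perturbation of $\Net_n(W)$
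\begin{itemize}
\item has $\lop>K$ if $n<n_0(W)$, and
\item has no solution at any $\lambda\ge1$ if $n\ge n_0(W)$.
\end{itemize}
From any Turing machine one can compute a word $W$ such that $n_0(W)$ is finite if and only if the machine halts on empty input.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix any sector and any $K>1$.
\begin{itemize}
\item[(i)] No size-independent certificate is $K$-tight.
\item[(ii)] For the modules of theorem \ref{thm:main}, the finite values of $n_0(W)$ are not bounded by any computable function of the length of $W$.
\item[(iii)] For those modules and any sound proof system with mechanically checkable proofs, there is a word $W$ with $\lop(\Net_n(W))>K$ for all $n$, for which the system cannot prove that all $\Net_n(W)$ are solvable at $\lambda=1$.
\end{itemize}
\end{corollary}
\begin{proof}
The theorem and the corollary are proved in appendix \ref{app:main}.
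\end{proof}

Two features of theorem \ref{thm:main} deserve comment.\\
(1) Below the threshold the ordinary operating solution exists, while above it even low-voltage solutions are absent. The result therefore applies to every margin between $\lop$ and $\lmax$.\\
(2) The computation is not stored in the precision of the data. There are only two modules, and each copy may carry its own errors.

\subsection{Tightness of the assumptions}
The sector may be arbitrarily narrow, but it cannot be shrunk to a ray. In that case the network is equivalent to a resistive one, and a standard argument (compare \cite{BZ16,SDB16}) shows that the simplest certificate is tight.

\begin{proposition}\label{prop:ray}
Suppose that all admittances and nonzero loads have the same argument, and let $\xi=\norm{Y^{-1}\sigma}_\infty>0$. Then
\[
\frac1{4\xi}\le\lop\le\lmax\le\frac1\xi .
\]
For periodic grids of this kind, $\sup_n\xi$ can be computed to any accuracy.
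\end{proposition}
\begin{proof}
This is proved in appendix \ref{app:ray}.
\end{proof}

The other assumptions limit the scope of the results. We impose no voltage limits, and some buses in our modules operate far from nominal voltage. The modules have a very large spread of admittances, which depends on $K$ and $\Sigma$. The theorems therefore do not exclude a tightness factor that depends on that spread, or one that holds within a narrow voltage band. We make no claim about dynamic stability.

\subsection{Relationship to previous results on AC power flow}
The factor $3$ in \cite{DNT17} refers to solutions in a small ball around the nominal one. Corollary \ref{cor:main} shows that no such guarantee can hold relative to the true boundary for a size-independent certificate, whatever computable choice of norm, nominal point or invariant set is made.

The hardness results of \cite{LGV16,BV19} concern exact feasibility in models with fixed voltage magnitudes and operating limits. Our networks have no limits and no dispatch decisions, and the two cases are separated by an arbitrary constant factor. Dymarsky and Turitsyn \cite{DT18} showed that a small spread in $X/R$ can destroy convexity of the solvability set. Theorem \ref{thm:main} and proposition \ref{prop:ray} show that a small spread in the angles of lines and loads also destroys approximate computability.

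\subsection{Computational issues for a single network}
For one finite network both margins are computable. They are nevertheless hard to approximate.

\begin{theorem}\label{thm:finite}
For every sector $\Sigma$ and every $K>1$ there are a finite set of modules and a tie admittance for which the following hold.
\begin{itemize}
\item[(i)] It is NP-hard to distinguish assemblies that are solvable at every $\lambda\in[0,K]$ from assemblies that have no solution at any $\lambda\ge1$.
\item[(ii)] It is PSPACE-hard to distinguish $\lop>K$ from $\lop\le1$, even for chains of modules with tie lines only between consecutive modules.
\end{itemize}
For some fixed $\delta_0>0$, the hard instances keep their answers under all $\delta_0$-perturbations.
\end{theorem}
\begin{proof}
This is proved in appendix \ref{app:finite}.
\end{proof}

By (i), no polynomial-time relaxation or restriction approximates $\lmax$ within a constant factor unless $\mathrm{P}=\mathrm{NP}$. Part (ii) limits even the existence of good certificates. Unless $\mathrm{NP}=\mathrm{PSPACE}$, there is no system of polynomial-size, efficiently checkable proofs of lower bounds on $\lop$ that always comes within a constant factor. The chains in (ii) have bounded treewidth, a case in which approximately feasible power flows can be found efficiently \cite{BM15}.

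\section{Worked examples}\label{sec:ex}
We have not estimated the size of the modules, and we report no simulations. Three exact calculations show how the components work. For simplicity they use pure resistors and inductors.

\paragraph{Amplification} Arrange buses in layers of four. Join bus $l$ of each layer to bus $l$ of the previous layer by admittance $1$, and to bus $l+1$ by admittance $-\ii$. Scale each layer to be much weaker than the one before. In the limit, the four Fourier modes of the voltage deviation are multiplied by $1$, $1+\ii$, $\ii$ and $0$ at each layer. A deviation at one input bus reappears after $m\ge1$ layers with gain $(1+(1+\ii)^m+\ii^m)/4$. For $m=12$ this is $-31/2$, so a small voltage sag becomes a large rise.

\paragraph{Holding a load near its nose} A unit load behind a unit resistor and a real source $E$ satisfies $V^2-EV+\lambda=0$. If $E=2\sqrt\lambda$, the load sits at its nose for every $\lambda>0$. Sums of amplified sags can approximate this source voltage on $[1/2,K]$.

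\paragraph{One-way coupling} Let bus $1$ have source admittance and load equal to $1$, and let bus $2$ have both equal to $-\ii$. A weak line $w$ between them enters their nose equations with coefficients $\Re w$ and $\Re(\ii w)$. A resistor therefore carries a signal only from bus $2$ to bus $1$, and an inductor only from bus $1$ to bus $2$.

\section{Conclusions}\label{sec:conc}
Networks of passive lines and constant-power loads can carry out arbitrary computations, and can do so in the presence of small parameter errors. Without voltage limits, the solvability margin of a periodic grid over all sizes cannot be computed within any constant factor, and that of a single network is hard to approximate.

A general tightness guarantee must therefore rest on further assumptions. It would be useful to know how narrow a voltage band, or how small a spread of admittances, restores computability of the margin to arbitrary accuracy. Another question is whether theorem \ref{thm:main} holds when all lines share one $X/R$ ratio and only the power factors vary. Our amplifiers and one-way couplings are not available in that case.

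\begin{thebibliography}{WBLP18}

\bibitem[BCL18]{BCL18}
J.~Bausch, T.~Cubitt, A.~Lucia, D.~P\'erez-Garc\'ia, and M.~Wolf.
\newblock Size-driven quantum phase transitions.
\newblock {\em Proc. Natl. Acad. Sci. USA}, 115(1):19--23, 2018.

\bibitem[Ber66]{Ber66}
R.~Berger.
\newblock The undecidability of the domino problem.
\newblock {\em Memoirs of the AMS}, 66, 1966.

\bibitem[BM15]{BM15}
D.~Bienstock and G.~Mu\~noz.
\newblock LP formulations for mixed-integer polynomial optimization problems.
\newblock arXiv:1501.00288, 2015.

\bibitem[BT00]{BT00}
V.~Blondel and J.~Tsitsiklis.
\newblock A survey of computational complexity results in systems and control.
\newblock {\em Automatica}, 36(9):1249--1274, 2000.

\bibitem[BV19]{BV19}
D.~Bienstock and A.~Verma.
\newblock Strong NP-hardness of AC power flows feasibility.
\newblock {\em Operations Research Letters}, 47(6):494--501, 2019.

\bibitem[BZ16]{BZ16}
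S.~Bolognani and S.~Zampieri.
\newblock On the existence and linear approximation of the power flow solution in power distribution networks.
\newblock {\em IEEE Trans. Power Systems}, 31(1):163--172, 2016.

\bibitem[CPW15]{CPW15}
T.~Cubitt, D.~P\'erez-Garc\'ia, and M.~Wolf.
\newblock Undecidability of the spectral gap.
\newblock {\em Nature}, 528:207--211, 2015.

\bibitem[CS19]{CS19}
B.~Cui and X.~A. Sun.
\newblock Solvability of power flow equations through existence and uniqueness of complex fixed point.
\newblock arXiv:1904.08855, 2019.

\bibitem[DNT17]{DNT17}
K.~Dvijotham, H.~Nguyen, and K.~Turitsyn.
\newblock Solvability regions of affinely parameterized quadratic equations.
\newblock arXiv:1703.08881, 2017.

\bibitem[DT18]{DT18}
A.~Dymarsky and K.~Turitsyn.
\newblock Convexity of solvability set of power distribution networks.
\newblock arXiv:1803.11197, 2018.

\bibitem[Eps51]{Eps51}
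H.~Epstein.
\newblock Synthesis of passive RC networks with gains greater than unity.
\newblock {\em Proc. IRE}, 39(7):833--835, 1951.

\bibitem[Gin73]{Gin73}
M.~J. Gingell.
\newblock Single sideband modulation using sequence asymmetric polyphase networks.
\newblock {\em Electrical Communication}, 48:21--25, 1973.

\bibitem[GPS13]{GPS13}
P.~Goldberg, C.~Papadimitriou, and R.~Savani.
\newblock The complexity of the homotopy method, equilibrium selection, and Lemke--Howson solutions.
\newblock {\em ACM Trans. Economics and Computation}, 1(2), 2013.

\bibitem[JDS20]{JDS20}
M.~Jeeninga, C.~De~Persis, and A.~van~der Schaft.
\newblock DC power grids with constant-power loads, Part I.
\newblock arXiv:2010.01076, 2020.

\bibitem[KN26]{KN26}
T.~S. Khan and H.~Nazaripouya.
\newblock Power flow solvability with Volt-Var controlled inverter-based resources.
\newblock arXiv:2604.17205, 2026.

\bibitem[LGV16]{LGV16}
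K.~Lehmann, A.~Grastien, and P.~Van~Hentenryck.
\newblock AC-feasibility on tree networks is NP-hard.
\newblock {\em IEEE Trans. Power Systems}, 31(1):798--801, 2016.

\bibitem[LLPS93]{LLPS93}
M.~Leshno, V.~Lin, A.~Pinkus, and S.~Schocken.
\newblock Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\newblock {\em Neural Networks}, 6(6):861--867, 1993.

\bibitem[LMT00]{LMT00}
K.-J. Lange, P.~McKenzie, and A.~Tapp.
\newblock Reversible space equals deterministic space.
\newblock {\em J. Computer and System Sciences}, 60(2):354--367, 2000.

\bibitem[SDB16]{SDB16}
J.~Simpson-Porco, F.~D\"orfler, and F.~Bullo.
\newblock Voltage collapse in complex power grids.
\newblock {\em Nature Communications}, 7:10790, 2016.

\bibitem[Tov84]{Tov84}
C.~Tovey.
\newblock A simplified NP-complete satisfiability problem.
\newblock {\em Discrete Applied Mathematics}, 8(1):85--89, 1984.

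\bibitem[Tur36]{Tur36}
A.~Turing.
\newblock On computable numbers, with an application to the Entscheidungsproblem.
\newblock {\em Proc. London Math. Soc.}, 42:230--265, 1936.

\bibitem[WBLP18]{WBLP18}
C.~Wang, A.~Bernstein, J.-Y. Le~Boudec, and M.~Paolone.
\newblock Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks.
\newblock {\em IEEE Trans. Smart Grid}, 9(2):953--962, 2018.

\end{thebibliography}

\section{Appendix}
Throughout, we divide \eqref{eq:PF} by $\herm{V_i}$ and work with current balances. This changes neither the solutions nor their regularity. Constants in $O(\cdot)$ may depend on data already fixed, but never on the circuit or its size. Put $K'=K+1$. Since $\Sigma$ is open, we can fix $N\ge3$ and $p,q\in\Sigma$ with $p/q=\omega:=e^{2\pi\ii/N}$.

\subsection{Three building blocks}\label{app:blocks}
Let $\varphi(u)=(\sqrt{1+4u}-1)/2$, the upper root of $z+z^2=u$. The first lemma is the usual argument for universal approximation \cite{LLPS93}.

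\begin{lemma}\label{lem:approx}
(i) On a compact box, the functions $\varphi(\ell)$, with $\ell$ affine and $|\ell|\le1/8$ on the box, span a dense subspace of $C^1$.

(ii) The functions $\lambda\mapsto\varphi(-\rho\lambda)$, with $0<\rho\le1/(4K'^2)$, span over $\Com$ a uniformly dense subspace of the continuous functions on $[0,K']$ that vanish at $0$.
\end{lemma}
\begin{proof}
We have $\varphi(u)=\sum_{k\ge1}a_ku^k$, where the $a_k$ are signed Catalan numbers and so are nonzero. For affine $\ell$,
\[
\frac{\varphi(\rho\ell)-\sum_{j<k}a_j\rho^j\ell^j}{a_k\rho^k}\longrightarrow\ell^k\quad\text{in }C^1\text{ as }\rho\downarrow0 .
\]
By induction the closed span contains $\ell^k$ for all $k\ge1$. Powers of affine functions span all polynomials, and powers of $-\lambda$ span those that vanish at $0$. Weierstrass's theorem gives both claims.
\end{proof}

\begin{lemma}[Couplers]\label{lem:coupler}
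Let $w\in\Com$ and $\eta>0$. There is an unloaded network with lines in $\Sigma$, attached to two buses $i,j$ and the slack, that draws from $i$ and $j$ the currents
\[
w(V_i-V_j)+w'(V_i-1),\qquad w(V_j-V_i)+w''(V_j-1)
\]
for some $w',w''\in\Com$. Its internal buses satisfy $|V-1|\le\eta\max\{|V_i-1|,|V_j-1|\}$.
\end{lemma}
\begin{proof}
Eliminating the internal buses of any such network leaves a symmetric admittance matrix, so the currents have the stated form for some $w$. Join $i$ to $j$ by a path of $k+1$ lines $p$, and tie each of the $k$ internal buses to the slack by a line $q/\vartheta$. As $\vartheta\downarrow0$, the internal deviations are $O(\vartheta)$ times the terminal ones, and $w=p(\vartheta\omega)^k(1+O(\vartheta))$. For small $\vartheta$, the values for $k=0,\dots,N-1$ span $\Com$ with nonnegative coefficients. Scale these paths accordingly and connect them in parallel.
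\end{proof}

The next proof uses a passive network with voltage gain. Such networks go back to Epstein \cite{Eps51}, and ours is a variant of Gingell's polyphase filter \cite{Gin73}.

\begin{lemma}[Sources]\label{lem:source}
Let $d\in\Sigma$, let $E:[0,K']\to\Com$ be continuous with $E(0)=1$, and let $\eta>0$. There is a $\Sigma$-network with an unloaded terminal bus that behaves as follows when a current $I$ is injected there. Write the terminal voltage, which is allowed to vanish, as $E(\lambda)+I/d+e$.
\begin{itemize}
\item[(i)] For $0\le\lambda\le K'$ and $|I|\le1/\eta$ there is a regular solution, smooth in $(I,\lambda)$ and flat at $I=\lambda=0$, with $|e|\le\eta$ and $\norm{\partial_Ie}\le\eta$.
\item[(ii)] For $1\le\lambda\le K'$ and any $I$, every solution has $|e|\le\eta(1+|I|)$.
\end{itemize}
Both statements hold for all $\delta_0$-perturbations if $\delta_0$ is small enough.
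\end{lemma}
\begin{proof}
\emph{The amplifier.} Tie a bus $a$ to the slack by a line $d$. Add buses $(k,l)$ for $1\le k\le m$ and $l\in\mathbb Z_N$. Let $(0,0)$ denote $a$, and let $(0,l)$ denote the slack for $l\ne0$. Join $(k,l)$ to $(k-1,l)$ by a line $\vartheta^kp$, and to $(k-1,l+1)$ by a line $\vartheta^kq$.

When no current is drawn from the added buses, $V_{(k,l)}-1=G_{kl}(V_a-1)$ for some gains $G_{kl}$, and the lines at $a$ draw a current $d_a(V_a-1)$. As $\vartheta\downarrow0$, we have $d_a\to d$, and the balance at $(k,l)$ tends to $(\omega+1)G_{kl}=\omega G_{k-1,l}+G_{k-1,l+1}$. This limiting system is triangular, so
\[
G_{ml}\longrightarrow\frac1N\sum_{\nu^N=1}\Big(\frac{\omega+\nu}{\omega+1}\Big)^m\nu^l .
\]
The multiplier for $\nu=\omega$ has modulus $1/\cos(\pi/N)>1$, and all others are strictly smaller. For large $m$ the limits are therefore close, relative to their size, to the vertices of a large regular $N$-gon centered at $0$. Taking $m$ large and then $\vartheta$ small, we get $d_a\in\Sigma$, and the convex hull of the $G_{ml}$ contains any prescribed disc.

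\emph{The source.} By lemma \ref{lem:approx}(ii), choose $c_j\in\Com$ and $0<\rho_j\le1/(4K'^2)$ such that $1+\sum_{j=1}^Jc_j\varphi(-\rho_j\lambda)$ is within $\eta/4$ of $E$. Choose an amplifier whose hull contains every $(J+1)c_j$. Then $c_j=\sum_l\theta_{jl}G_{ml}$ with $\theta_{jl}\ge0$ and $\sum_l\theta_{jl}=1/(J+1)$.

Take $J$ copies of the amplifier, and put the load $\rho_jd_a$ at bus $a$ of copy $j$. In isolation, that copy reduces to
\begin{align}
V_a=1-\rho_j\lambda/\herm{V_a}, \label{eq:driver}
\end{align}
which has the regular solution $V_a=1+\varphi(-\rho_j\lambda)>0.85$. The voltage at $(k,l)$ vanishes for at most one value of $V_a$, and hence for at most one nonzero value of $\rho_j\lambda$. Rotate each $\rho_j$ by a small angle so that its ray misses these finitely many values. Call the resulting solution $U_j(\lambda)$. We may assume that $\rho_jd_a\in\Sigma$, that $|U_j|>0.8$, and that $1+\sum_jc_j(U_j-1)$ is within $\eta/2$ of $E$.

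Now multiply all admittances and loads of the copies by $1/\beta$, where $\beta>0$ is small. Join the terminal to bus $(m,l)$ of copy $j$ by a line $\theta_{jl}d$, omitting zero lines, and to the slack by a line $d/(J+1)$. The terminal voltage is then exactly
\begin{align}
1+\sum_{j,l}\theta_{jl}\big(V^{(j)}_{(m,l)}-1\big)+I/d. \label{eq:terminal}
\end{align}
Finally, attach to each bus $a$ a pendant bus $b$, by a line $d$ and with load $d/(8K')$. Its equation is $V_a\herm{V_b}=|V_b|^2+\lambda/(8K')$. Every solution therefore satisfies
\begin{align}
|V_b|\le|V_a|,\qquad |V_a|^2\ge\lambda/(2K'). \label{eq:pendant}
\end{align}
When the second inequality is strict, the larger root $V_b$ is regular.

\emph{Proof of (i).} Multiply the balances inside the copies by $\beta$. At $\beta=0$ the system is block triangular. It has a regular solution given by $U_j$, \eqref{eq:terminal} and the larger pendant roots, with $|e|\le\eta/2$ and $\partial_Ie=0$. Its voltages away from the terminal are nonzero. The set of $(I,\lambda)$ is compact, so the implicit function theorem gives (i) for small $\beta$, and then for small $\delta_0$. Local uniqueness shows that the solution is flat at $I=\lambda=0$.

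\emph{Proof of (ii).} Take any solution, and let $V_{\max}$ be its largest voltage modulus. By linearity, in copy $j$,
\[
V_{(k,l)}-1=-G_{kl}\,\rho_j\lambda/\herm{V_a}+O(\beta V_{\max}).
\]
The first term is bounded, by \eqref{eq:pendant}. Together with \eqref{eq:terminal} and $|V_b|\le|V_a|$, this gives $V_{\max}=O(1+|I|)$ for small $\beta$. So $V_a$ satisfies \eqref{eq:driver} up to an error $O(\beta(1+|I|))$.

Both $V_a$ and $U_j$ lie in the set $|V|^2\ge1/(2K')$. On that set the right side of \eqref{eq:driver} has Lipschitz constant at most $2K'^2|\rho_j|\le1/2$. Hence $V_a-U_j=O(\beta(1+|I|))$, and \eqref{eq:terminal} gives $|e|\le\eta/2+O(\beta(1+|I|))$. A perturbation changes the constant in \eqref{eq:pendant} by a factor $1+O(\delta_0)$ and adds errors $O(\delta_0V_{\max})$ to the other equations, so the same argument applies to it.
\end{proof}

\subsection{Networks held near the nose}\label{app:nose}
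A \emph{block} is a finite set of \emph{units}, divided into classes $1$ and $2$. Unit $i$ has a real variable $z_i$ and a \emph{drive}. The drive is an affine function of $t$ and of the variables of the other class in the same block. Fix $s>0$. A \emph{link} between class-$1$ units $i,j$ of different blocks adds $s(z_j-z_i)$ to the drive of $i$, and $s(z_i-z_j)$ to the drive of $j$. For an assembly of blocks and links, write the vector of drives as $Az+b(t)$.

\begin{lemma}\label{lem:nose}
Fix finitely many blocks and positive numbers $s,L,M,\delta'$. There are a module for each block, a rational tie admittance in $\Sigma$, a number $\delta_0>0$, and a continuous function $\gamma(\lambda)\in(0,1]$ equal to $1$ for $\lambda\ge1/2$, with the following property. Take any assembly with at most $L$ links at each unit. Replace blocks by modules and links by tie lines, and apply any $\delta_0$-perturbation.
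\begin{itemize}
\item[(i)] For $0\le\lambda\le K$ there is a system
\begin{align}
z+\gamma\,z\circ z=\gamma\big(Az+b(t(\lambda))\big)+e,\qquad z'=e' \label{eq:normal}
\end{align}
on the box $\norm{z}_\infty,\norm{z'}_\infty\le M$. Its solutions map continuously to power flow solutions, preserving regularity, and $z=z'=0$ at $\lambda=0$ gives the flat one. Near the image of an interior point, all power flow solutions arise in this way.

The errors $e,e'$ and their first derivatives in $(z,z')$ are continuous in $(z,z',\lambda)$ and entrywise at most $\delta'$. The errors at a unit depend only on $\lambda$, on its own block and on the units linked to it.
\item[(ii)] Every power flow solution with $\lambda\ge1$ yields a real vector $z$ with $\norm{z+z\circ z-Az-b(1)}_\infty\le\delta'$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $d_i=p$ for units of class $1$ and $d_i=q$ for units of class $2$. Since $p/q$ is not real, for units $i,j$ of different classes in one block there is $w_{ij}=w_{ji}\in\Com$ with
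\[
\Re(w_{ij}/d_i)=A_{ij},\qquad\Re(w_{ij}/d_j)=A_{ji}.
\]
Take a coupler for $w_{ij}$ from lemma \ref{lem:coupler}, with $\eta=1/(6\sqrt{2K})$, and let $w'_{ij}$ be its shunt coefficient at $i$. For small $\eps>0$ put
\[
v=\max\{1,\sqrt{2\lambda}\},\qquad\mu=(1-\eps)\min\{1,2\lambda\},\qquad\gamma=\frac{\eps}{1-\mu}.
\]

Each unit becomes a bus with load $\sigma_i=2(1-\eps)d_i$, so that $\lambda\sigma_i=d_i\mu v^2$. Insert the couplers with their admittances multiplied by $\eps$. Tie lines have admittance $\eps sp$. Make bus $i$ the terminal of its own source from lemma \ref{lem:source}, with accuracy $\eta=\eps^3$. Its parameters $\tilde d_i$ and $E_i$ are determined by requiring that, identically in $V$,
\begin{multline*}
\tilde d_i\big(V_i-E_i(\lambda)\big)+\eps\sum_j\big[w_{ij}(V_i-V_j)+w'_{ij}(V_i-1)\big]\\
=d_i(V_i-v)-\eps\sum_jw_{ij}(V_j-v)-d_iv\mu\big(1+\eps^2b_i(t(\lambda))\big).
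\end{multline*}
Then $\tilde d_i=d_i+O(\eps)$ lies in $\Sigma$, and $E_i$ is continuous with $E_i(0)=1$. These data depend only on the block.

Also give each module one bus that is tied only to the slack, by a line $p$, and has load $p/(4K+2)$. It has a regular upper solution for $\lambda\le K$ and no solution for $\lambda>K'$, even after a small perturbation.

Put $V_i=v(1+\eps\zeta_i)$ and multiply the current balance at bus $i$ by $(1+\eps\herm{\zeta_i})/(\eps d_iv)$. The result is
\begin{align}
\zeta_i-\mu\herm{\zeta_i}+\eps|\zeta_i|^2=\eps(1+\eps\herm{\zeta_i})\big[(C\zeta)_i+\mu b_i\big]+\mathrm{err}_i . \label{eq:zeta}
\end{align}
Here $C$ collects the couplers and tie lines, and $\Re C=A$. Its absolute row sums are bounded independently of $\eps$ and of the assembly. The term $\mathrm{err}_i$ comes from the source error and from the perturbation. We choose $\delta_0\le\eps^3$ after the sources are fixed.

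\emph{Proof of (i).} Write $\zeta=z+\ii\sqrt\eps\,z'$. On the box, the current $I_i$ that the load, couplers and tie lines inject into the source is bounded, and so are its derivatives. Eliminate the internal buses of the couplers, whose voltages are within $2/3$ of $1$. Eliminate the sources by lemma \ref{lem:source}(i). The eliminated subsystems are regular, so these steps preserve regularity and locally lose no solutions. They leave \eqref{eq:zeta} with $\mathrm{err}_i=O(\eps^2)$ in $C^1$.

Divide the real part of \eqref{eq:zeta} by $1-\mu\ge\eps$, and the imaginary part by $(1+\mu)\sqrt\eps$. Since $\gamma\le1$ and $\gamma\mu=\gamma-\eps$, this gives \eqref{eq:normal} with errors $O(\sqrt\eps)$ in $C^1$. They depend only on the stated variables.

\emph{Proof of (ii).} We have $1\le\lambda\le K'$ and $\mu=1-\eps$. Let $Z=\norm{\zeta}_\infty$. Then $|I_i|=O(1+\eps Z+|1+\eps\zeta_i|^{-1})$, so lemma \ref{lem:source}(ii) gives $\mathrm{err}_i=O(\eps^2(1+\eps Z)^2)$. At an index with $|\zeta_i|=Z$, the real part of \eqref{eq:zeta} gives
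\[
Z^2-Z\le c\,(1+\eps Z)(1+Z),
\]
with $c$ independent of $\eps$ and of the assembly. For $\eps<1/(2c)$ this implies $Z=O(1)$. The imaginary part of \eqref{eq:zeta} now gives $\Im\zeta=O(\eps)$. The real part gives (ii) for $z=\Re\zeta$, with error $O(\eps)$.

Choose $\eps$ so that all errors are at most $\delta'$. There are finitely many distinct admittances and loads. We replace them by nearby rational points of $\Sigma$ and reduce $\delta_0$ accordingly.
\end{proof}

\subsection{Proof of theorem \ref{thm:sim}}\label{app:sim}
\begin{proof}
\emph{The blocks.} Let $R=2+\sup\norm{\tau}_\infty$, the supremum being over all rules. Let $B$ be the box $\norm{x}_\infty,\norm{r}_\infty\le3R$, $0\le t\le1$. Let $k_0$ bound the total number of states and inputs of a rule, and put $\delta_1=\min\{\delta/2,1/(8Lk_0)\}$.

Approximate each coordinate of each rule on $B$ by lemma \ref{lem:approx}(i), and subtract the value of the approximation at $t=0$. Since $\tau(x,r,0)=0$, this gives a sum $\sum_kc_k\varphi(\ell_k(x,r,t))$ with three properties:
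\begin{itemize}
\item $|\ell_k|\le1/8$ on $B$;
\item the sum and its first derivatives in $(x,r)$ are within $\delta_1$ of those of the rule;
\item the terms come in pairs with opposite coefficients, whose $\ell_k$ agree at $t=0$.
\end{itemize}
For small $s>0$, the block of a rule has the following units.
\begin{center}
\begin{tabular}{llll}
unit & variable $z$ & drive & class\\\hline
one per state coordinate $x$ & $sx$ & $s\sum_kc_kh_k$ & 1\\
one per input $r$ & $s^2r$ & $0$ & 1\\
one per term $k$ & $h_k$ & $\ell_k(x,r,t)$ & 2\\
guards for states and inputs & $g$ & $\pm x/(8R)$, \ $\pm r/(8R)$ & 2\\
guard for the alarm & $g$ & $-x_{\mathrm{alarm}}$ & 2\\
guard for each term & $g$ & $h_k/2$ & 1
\end{tabular}
\end{center}
A wire becomes a link from a state unit to an input unit. Let $m$ denote the drive of a guard. Let $x_{\mathrm{src}}$ be the state wired to an input, or $0$ if the input is open.

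Apply lemma \ref{lem:nose} with $M=3R$. Divide the equations of the state units by $s$, and those of the input units by $s^2$. Then \eqref{eq:normal} becomes
\begin{subequations}\label{eq:units}
\begin{align}
r&=\gamma x_{\mathrm{src}}+e, & h_k+\gamma h_k^2&=\gamma\ell_k(x,r,t)+e, \label{eq:unitsA}\\
x&=\gamma\textstyle\sum_kc_kh_k+e, & g+\gamma g^2&=\gamma m+e,\qquad z'=e. \label{eq:unitsB}
\end{align}
\end{subequations}
Each $e$ denotes a different error, depending only on one site and its neighbors. Where all variables are at most $3R$ in modulus, the errors are $O(s+\delta'/s^2)$ in $C^1$. We can therefore make them smaller than any $\delta_2>0$, by choosing $s$ and then $\delta'$. The constants below do not depend on $s$ or $\delta'$, and we take $\delta_2\le1/100$ small in terms of them. Note that at each $\lambda$, either $\gamma=1$ or $t=0$.

\emph{Two estimates.} For $0\le\gamma\le1$, the function $h+\gamma h^2$ has derivative at least $1/2$ on $[-1/4,1/4]$, and modulus at least $3/16$ at the endpoints. Hence:
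\begin{quote}
(E1) For $|u|\le1/6$, the equation $h+\gamma h^2=u$ has exactly one root in $[-1/4,1/4]$. This root is interior and $2$-Lipschitz in $u$. For $\gamma=1$ the other root is below $-3/4$.
\end{quote}
Next suppose that $\norm{x}_\infty,\norm{r}_\infty\le3R$, that $\norm{h}_\infty\le1/4$, and that \eqref{eq:unitsA} holds with errors at most $\delta_2$. If $\gamma=1$, then $h_k=\varphi(\ell_k)+O(\delta_2)$ and $r=x_{\mathrm{src}}+O(\delta_2)$. If $t=0$, then paired $h_k$ differ by $O(\delta_2)$, and $T=0$. In both cases, for small $\delta_2$:
\begin{quote}
(E2) Each sum $\gamma\sum_kc_kh_k$ is within $\delta_1+O(\delta_2)\le\delta-\delta_2$ of the corresponding coordinate of $T(x,t)$.
\end{quote}

\emph{Part (a).} Take $z$ from lemma \ref{lem:nose}(ii). Since $g+g^2\ge-1/4$, every guard has $m\ge-0.26$. So all states and inputs are at most $3R$ in modulus, all alarms are at most $0.26$, and all $h_k\ge-0.52$. By (E1), $\norm{h}_\infty<1/4$. Because the states and inputs are bounded, their equations in \eqref{eq:units} hold with errors at most $\delta_2$. By (E2), $(x,1)$ is a $\delta$-solution.

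\emph{The operating branch.} Let $\mathcal D$ be the box in which $\norm{h}_\infty\le1/4$ and all other variables are at most $2R$ in modulus. The operating branch starts at the center of $\mathcal D$. For $\lambda\le K$ it is described by \eqref{eq:units} until it reaches the boundary of $\mathcal D$. We show that it never does.

Inside $\mathcal D$, (E1) gives $\norm{h}_\infty<1/4$, and (E2) shows that $(x(\lambda),t(\lambda))$ is a $\delta$-path. In particular $\norm{x}_\infty\le R-1$, $\norm{r}_\infty\le R$ and $\norm{z'}_\infty\le\delta_2$. All guards except the alarm guards have $|m|\le1/8$, so they stay in $(-1/4,1/4)$ by (E1) and continuity. The same holds for the alarm guards while $\lambda\le1/2$, because then $\norm{x}_\infty\le\delta$. For $\lambda\ge1/2$ an alarm guard satisfies $|g+g^2|\le R$, so $|g|\le R$. Thus the branch stays in the interior of $\mathcal D$.

\emph{Part (b).} If $\lop>1$, this $\delta$-path reaches $t=1$. Its alarms are at most $\delta$ for $\lambda\le1/2$. Afterwards the alarm guards keep them at most $0.26$.

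\emph{Part (c).} Now the alarm guards also have $|m|\le1/8$, so every guard stays in $(-1/4,1/4)$. Give each variable the weight of its site. At a point of the branch, consider the Jacobian of \eqref{eq:units} with the error terms omitted. Its diagonal entries $1+2\gamma h_k$ and $1+2\gamma g$ are at least $1/2$.

We can therefore eliminate $r$, $h$, $g$ and $z'$ in turn, by bounded operations that involve only neighboring sites. What remains is a matrix $I-D$ acting on the states. Each row of $D$ has at most $k_0$ contributions, one for each state and input of the site. Each is within $\delta_1+O(\delta_2)$ of the corresponding derivative of the rule. For $\gamma=1$ this follows from the $C^1$ approximation, and for $t=0$ from the pairing. Hence
\[
\norm{D}_\kappa\le\tfrac12+Lk_0\big(\delta_1+O(\delta_2)\big)\le\tfrac34 .
\]
So this Jacobian has an inverse of weighted norm $O(1)$.

The derivatives of the errors connect only neighboring sites, whose weights differ by a factor of at most $L$. They therefore have weighted norm $O(\delta_2)$. For small $\delta_2$, the full Jacobian has a uniformly bounded inverse along the branch. Since the branch also stays in a compact set, the implicit function theorem continues it through $\lambda=K$. Thus $\lop>K$.

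\emph{Part (d).} Consider the points of $\mathcal D$ with $\norm{x-x^\circ}_\infty\le\delta$. Given such a point, evaluate all the errors there. Then compute new values of $r,h,x,g,z'$ from \eqref{eq:units} in this order, always using the latest values and the root from (E1). By (E2), the new $x$ is within $\delta$ of $T(x,t)=x^\circ$. All guard drives are then at most $1/8$ in modulus, so the new $g$ is defined. This is a continuous map of a compact convex set into itself. By Brouwer's theorem it has a fixed point, and a fixed point solves \eqref{eq:units}.
\end{proof}

\subsection{Proof of theorem \ref{thm:main} and corollary \ref{cor:main}}\label{app:main}
\begin{proof}
Fix a self-delimiting binary encoding of Turing machines. Let $\mathcal M$ be a fixed machine with tape cells $1,2,\dots$. It reads one code word from the start of its tape, erases further cells as it needs them, and simulates the encoded machine on empty input. If $W$ encodes a machine, then $\mathcal M$ halts on the tape $WWW\cdots$ exactly when that machine halts.

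Let $c_j(k)$ be the content of cell $k$ at time $j$, including the head and its state if present. Let $c_j(k)$ be a wall symbol for $k\le0$, and let a halted configuration repeat. Then $c_{j+1}(k)$ is a fixed function of $c_j(k-1),c_j(k),c_j(k+1)$. For $i,j\ge1$ put
\[
S(i,j)=\big(c_{j-1}(k-2),\,c_{j-1}(k-1),\,c_{j-1}(k)\big),\qquad k=i-j+1 .
\]
Number the possible triples by positive integers, and put $S(i,0)=S(0,j)=0$.

The first two entries of $S(i,j)$ can be read from $S(i-1,j)$, or are walls if $i=1$. The third is determined by $S(i,j-1)$ if $j>1$. If $j=1$ it is the letter of column $i$, together with the head if $i=1$. Hence
\[
S(i,j)=F_\iota\big(S(i-1,j),S(i,j-1)\big)
\]
for two fixed finite tables $F_0,F_1$, where $\iota$ is the letter of column $i$. Let $\chi_\iota$ be $1$ when the output of $F_\iota$ contains the halting state, and $0$ otherwise. Let $n_0(W)$ be the least $n$ for which the halting state occurs in some $S(i,j)$ with $i,j\le n$. Every cell at every time occurs in some triple, so $n_0(W)$ is finite exactly when $\mathcal M$ halts.

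Extend the tables to smooth, compactly supported functions on $\R^2$ that are constant within $\infty$-distance $1/4$ of each table entry. Let $\alpha_1$ rise smoothly from $0$ to $1$ on $[0,1/2]$ and equal $1$ afterwards. Let $\alpha_2$ vanish on $[0,1/2]$ and rise smoothly to $1$ on $[1/2,1]$. Define two rules, each with two inputs and with a symbol and an alarm as states:
\[
\tau_\iota=\big(\alpha_1(t)F_\iota(r_{\mathrm{west}},r_{\mathrm{south}}),\ \alpha_2(t)\chi_\iota(r_{\mathrm{west}},r_{\mathrm{south}})\big).
\]
Let $L\ge2$ be at least twice the supremum of $\norm{\partial_r\tau_\iota}_\infty$. Apply theorem \ref{thm:sim} with $\delta=1/8$. Wiring each symbol to its east and north neighbors gives the networks $\Net_n(W)$.

With weights $\kappa_{(i,j)}=L^{i+j}$ we have $\norm{\partial_xT}_\kappa\le1/2$ everywhere. In a $\delta$-solution with $t\le1/2$, all alarms are within $1/8$ of $0$. In one with $t\ge1/2$, induction on $i+j$ shows that the symbol at $(i,j)$ is within $1/8$ of $S(i,j)$. The alarm there is then within $1/8$ of $\alpha_2(t)$ if $S(i,j)$ contains the halting state, and within $1/8$ of $0$ otherwise.

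If $n<n_0(W)$, part (c) gives $\lop>K$. If $n\ge n_0(W)$, every $\delta$-solution with $t=1$ has an alarm of at least $7/8$, so part (a) excludes all solutions with $\lambda\ge1$. This proves the theorem.

For part (i) of the corollary, use the theorem with $2K$ in place of $K$. A $K$-tight certificate would return at least $2$ for machines that do not halt, and at most $1$ for machines that do. For (ii), a computable bound would let us decide halting by computing finitely many $S(i,j)$. For (iii), if the system proved the statement for every $W$ with $n_0(W)=\infty$, then listing its proofs would enumerate exactly the machines that do not halt. Each conclusion contradicts theorem \ref{thm:halt}.
\end{proof}

\subsection{Proof of proposition \ref{prop:ray}}\label{app:ray}
\begin{proof}
After a common rotation, admittances are positive and loads are nonnegative, so $Y^{-1}\ge0$ entrywise. If $4\lambda\xi<1$, the map $V\mapsto\mathbf 1-\lambda Y^{-1}(\sigma/\herm V)$ is a contraction of the set $\norm{V-\mathbf 1}_\infty\le1/2$. This gives the lower bound.

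For any solution, the real part of \eqref{eq:PF} gives $\sum_ky_{ik}(|V_i|-|V_k|)\le-\lambda\sigma_i/|V_i|$. Thus $\mathbf 1-|V|\ge\lambda Y^{-1}(\sigma/|V|)\ge0$. In particular $|V|\le\mathbf 1$, so $\mathbf 1\ge\lambda Y^{-1}\sigma$. This gives the upper bound.

Write $Y=\Delta(I-P)$, with $\Delta$ the diagonal of $Y$. Then $Y^{-1}\sigma=\sum_kP^k\Delta^{-1}\sigma$, and $P$ is the transition matrix of a random walk killed at the slack. Every module is connected to the slack, so the series converges geometrically at a computable rate independent of $n$. A truncated sum at a bus depends only on a bounded neighborhood in the array, and the possible neighborhoods can be listed.
\end{proof}

\subsection{Proof of theorem \ref{thm:finite}}\label{app:finite}
\begin{proof}
We apply theorem \ref{thm:sim} once, with $\delta=1/100$ and $L$ large, to all the rules described below.

\emph{Part (i).} We reduce from 3SAT with a bounded number of occurrences of each variable \cite{Tov84}. Take $\alpha_1,\alpha_2$ as in appendix \ref{app:main}. A variable site has zero alarm and a state $x$ with rule $\alpha_1(t)\pi(x)$. Here $\pi$ is a smooth step, equal to $0$ for $x\le1/4$ and to $1$ for $x\ge3/4$. A clause site reads its variables and forms the literal values $x$ or $1-x$. Its alarm rule is $\alpha_2(t)\chi$, where $\chi$ is smooth and bounded, equals $0$ if some literal is at least $3/4$, and equals $1$ if all literals are at most $1/2$.

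If the formula is satisfiable, apply (d) with $x^\circ=0$ for $t\le1/2$, and with a satisfying assignment for $t\ge1/2$. This gives a solution at every $\lambda\in[0,K]$. Conversely, suppose there is a solution at some $\lambda\ge1$. By (a), there are values of the variables for which every clause has a literal above $1/2$. Rounding them satisfies the formula.

\emph{Part (ii): a reversible computation.} Fix a deterministic machine that decides a PSPACE-complete language within the cells of its input. Such a machine exists by padding. We may assume that accepting configurations have no successor and that initial ones have one.

We make it reversible as in \cite{LMT00}. Join each configuration to its successor by an edge. A \emph{dart} is a configuration together with one incident edge end. These ends are bounded in number and can be listed from the cells near the head, so the choice can be stored in the head cell. One step crosses the chosen edge and selects the next edge end in cyclic order. This permutes the darts, and both the step and its inverse are local.

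Start from a dart of the initial configuration. If the input is accepted, the component of that configuration is a tree, and the orbit visits all of it. Otherwise the component contains no accepting configuration. After grouping cells, we obtain a periodic sequence of words $a^l$, $l\in\mathbb Z$, of length $n$ over a fixed alphabet of positive integers, with
\[
a^{l+1}_j=f^+(a^l_{j-1},a^l_j,a^l_{j+1}),\qquad a^{l}_j=f^-(a^{l+1}_{j-1},a^{l+1}_j,a^{l+1}_{j+1}).
\]
The tables $f^\pm$ are fixed, and missing neighbors read $0$. Let $\chi$ be the indicator of symbols that contain the accepting state. The input is accepted exactly when some $\chi(a^l_j)=1$. Choose $m=O(n)$ so that $2^m$ exceeds the number of words of length $n$.

\emph{The clock.} Now let $\alpha_1,\alpha_2,\alpha_3$ be smooth steps from $0$ to $1$ on the first, second and last third of $[0,1]$. Fix a smooth $\psi:\R\to\R$ with
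\[
\psi(\theta+1)=\psi(\theta)+1,\qquad|\psi(\theta)-\theta|\le\tfrac1{20},\qquad\psi=0\text{ on }[-\tfrac1{40},\tfrac1{40}].
\]
The chain has sites $0,\dots,m+n$. Each carries a clock $o_k\in\Com$, stored as two real states. Site $0$ has the rule $\alpha_1e^{2\pi\ii\alpha_3}$. A site $k\ge1$ reads $o_{k-1}$, of argument $2\pi\theta_{k-1}$, and has the rule
\[
\alpha_1+\alpha_2\big(e^{2\pi\ii\nu_k\psi(\theta_{k-1})}-1\big),\qquad \nu_k=2\text{ for }k\le m,\quad\nu_k=1\text{ for }k>m .
\]
Functions of the argument are extended smoothly to $|o|<1/2$. Sites $0,\dots,m$ have zero alarm.

Consider a $\delta$-path. For $1/3\le t\le2/3$, induction on $k$ shows that every clock rule has value $1$. From then on we can follow the $\theta_k$ continuously, and
\[
|\theta_0-\alpha_3(t)|\le\delta,\qquad|\theta_k-\nu_k\psi(\theta_{k-1})|\le\delta .
\]
So for $k\ge m$, consecutive phases differ by less than $1/8$. Since $\psi$ is constant near each integer, each of these phases starts within $\delta$ of $0$ and is within $\delta$ of $2^m$ at $t=1$.

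\emph{The tape.} Site $m+j$, for $1\le j\le n$, also has two registers $X_j,Y_j$ and an alarm. It reads the registers of the adjacent tape sites. Define four updates of this triple:
\begin{align*}
\Phi_0&=(X_j,\,X_j,\,\chi(X_j)), & \Phi_1&=(X_j,\,f^+(X_{j-1},X_j,X_{j+1}),\,\chi(X_j)),\\
\Phi_2&=(f^-(Y_{j-1},Y_j,Y_{j+1}),\,Y_j,\,\chi(Y_j)), & \Phi_3&=(Y_j,\,Y_j,\,\chi(Y_j)).
\end{align*}
Each is a finite table, which we extend as in appendix \ref{app:main}. Let $P\ge0$ be smooth and supported in $(-3/16,3/16)$, with $\sum_{k\in\mathbb Z}P(\theta-k/4)=1$. With $\Gamma^0_j=(a^0_j,a^0_j,0)$, the rule for the triple is
\[
\alpha_1\Gamma^0_j+\alpha_2\Big(\sum_{k\in\mathbb Z}P(\theta_{m+j-1}-k/4)\,\Phi_{k\bmod4}-\Gamma_j^0\Big).
\]
It depends on $j$ only through the initial symbol $a_j^0$, so there are finitely many rules.

The intended values of the updates are
\begin{align*}
\Gamma_j^{4l}&=(a^l_j,a^l_j,\chi(a_j^l)), & \Gamma_j^{4l+1}&=(a^l_j,a^{l+1}_j,\chi(a_j^l)),\\
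\Gamma_j^{4l+2}&=(a^l_j,a^{l+1}_j,\chi(a_j^{l+1})), & \Gamma_j^{4l+3}&=(a^{l+1}_j,a^{l+1}_j,\chi(a_j^{l+1})).
\end{align*}
Put $\Gamma_j(\theta)=\sum_kP(\theta-k/4)\Gamma_j^k$. We claim that, on a $\delta$-path with $t\ge1/3$, the rule of every tape site has exactly the value $\Gamma_j(\theta_{m+j-1})$.

The claim holds at $t=1/3$, and it is a closed condition along the path. We show that it is also open. Near a point where it holds, all registers are within $2\delta$ of the claimed values.
\begin{itemize}
\item The updates with $k=4l,4l+1$ read only $X$, and are active only for phases in $(l-\frac3{16},l+\frac7{16})$. The first coordinate of $\Gamma_j(\theta)$ equals $a^l_j$ on $[l-\frac5{16},l+\frac9{16}]$.
\item The updates with $k=4l+2,4l+3$ read only $Y$, and are active only for phases in $(l+\frac5{16},l+\frac{15}{16})$. The second coordinate of $\Gamma_j(\theta)$ equals $a^{l+1}_j$ on $[l+\frac3{16},l+\frac{17}{16}]$.
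\end{itemize}
Adjacent phases differ by less than $1/8$. So every active update reads registers within $2\delta$ of the correct symbols, and returns $\Gamma^k_j$. For $t\le2/3$ only $k=0$ is active, so the rule returns $\Gamma_j^0$ whatever the value of $\alpha_2$. This proves the claim.

The argument also shows that, along $\delta$-paths, all derivatives of $T$ with respect to registers vanish. The only nonzero derivatives at a site are those with respect to the preceding clock, and they are bounded. Hence $\norm{\partial_xT}_\kappa\le1/2$ for $\kappa_k=L^k$ and a fixed large $L$.

If the input is rejected, all alarms stay within $\delta$ of $0$, and (c) gives $\lop>K$. If it is accepted, then $\chi(a^l_j)=1$ for some $j$ and some $0<l<2^m$. On any $\delta$-path that reaches $t=1$, the phase $\theta_{m+j-1}$ passes through $l$. At that point the alarm of site $m+j$ is at least $1-\delta$. By (b), $\lop\le1$.
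\end{proof}

\end{document}
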